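# Joint Minimum Cost Input/Output Design: A Polynomial Algorithm and a Factor-Two Barrier for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the joint placement of dedicated actuators and sensors that makes a linear system with $n$ states structurally controllable and observable. Each state carries nonnegative fees for an actuator, for a sensor, for hosting any device, and for hosting both. Placing one kind of device alone is known to reduce to weighted bipartite matching. We show that the joint problem can still be solved in $\mathcal O(n^3)$ operations on every network, by matching in a non-bipartite graph. We then determine how closely small linear programs can approximate it when their constraints depend on the network but not on the fees. A polynomial-size program comes within a factor $2$ of the optimum. In contrast, for every fixed $\varepsilon>0$, a factor $2-\varepsilon$ requires $2^{\Omega(n/\log^2 n)}$ inequalities on an explicit family of strongly connected, bounded-degree networks with fees in $\{0,1\}$. This lower bound is unconditional, and its exponent is optimal up to the factor $\log^2 n$.

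## I. Introduction

Actuators and sensors are often mounted at the same locations of a large system, and their costs then interact. A location may need a power supply or a communication link that is paid for once, whatever is installed there. An actuator may also disturb a sensor placed next to it, so that hosting both requires shielding. In either case, designing the inputs and the outputs separately need not minimize the total cost.

Consider the dynamics $\dot x=Ax$, with $x\in\mathbb R^n$, of which only the zero pattern $\bar A\in\{0,1\}^{n\times n}$ is known. A *placement* is a pair $\sigma=(\mathcal S_u,\mathcal S_y)$ of sets of states, which receive dedicated actuators and dedicated sensors, respectively. It is *feasible* if the resulting system is structurally controllable and structurally observable. Given finite nonnegative *fees* $c=(a,s,f,g)\in\mathbb R^{4n}_{+}$, its cost is

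$$
c(\sigma)=\sum_{x_i\in\mathcal S_u}a_i+\sum_{x_i\in\mathcal S_y}s_i+\sum_{x_i\in\mathcal S_u\cup\mathcal S_y}f_i+\sum_{x_i\in\mathcal S_u\cap\mathcal S_y}g_i .
$$

We call $f_i$ the *site fee* and $g_i$ the *interference fee*. Any cost that is a sum over the states, vanishes on unequipped states, and does not decrease when a device is added, has this form.

### Problem Statement

- $\mathcal Q_1$: Given $\bar A$ and $c$, find a cheapest placement among the *sparsest* ones, i.e., the feasible placements with the fewest actuators and the fewest sensors.
- $\mathcal Q_2$: Given $\bar A$ and $c$, find a cheapest feasible placement.

The optimal value of the problem under discussion is denoted by $\mathrm{OPT}(c)$.

When $s=f=g=0$, these are the problems $\mathcal P_1$ and $\mathcal P_2$ of Pequito, Kar and Aguiar [1]. They solve both in $\mathcal O(n^3)$ by weighted matching in a bipartite graph built from $\bar A$, and obtain the output design by duality. They also suggest that more general costs will be intractable. Uniform costs are treated in [2], and forbidden states in [3]. Costs that depend on the input label are studied in [5], [6], the latter through totally unimodular linear programs (LPs).

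The closest work on joint design is [4]. It minimizes the number of equipped states in polynomial time when the network is strongly connected. This is $\mathcal Q_2$ with $f_i=1$ and no other fees. On such networks one is choosing two matroid bases with a cost on their intersection, a setting studied in [7], [8].

Lower bounds on the size of LPs go back to [9]. Rothvoss [10] proved that the matching polytope of the complete graph needs exponentially many inequalities, and Braun and Pokutta [11] extended this to approximations. A direct reduction from those results would need a state for each edge of the complete graph, and would give an exponent of order $\sqrt n$ at best. We therefore give a separate proof, which borrows three ideas:

- hiding part of a small configuration among many similar blocks [10];
- an information-theoretic direct-sum argument [11], [13];
- the use of a projective plane and of paths in a sparse graph, from the bound of Göös, Jain and Watson for independent set polytopes [12].

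The new ingredients are a pair of projective planes that yields the sharp constant $2$, and a family of cuts that lets the argument run on a bounded-degree matching problem.

The main contributions of this paper are as follows.

1. Both problems can be solved in $\mathcal O(n^3)$ operations, for all networks and all fees (Theorem 2).
2. If $f=0$ or $g=0$, they have exact LPs of polynomial size, of bipartite flow type. For general fees, such an LP achieves a factor $2$ (Theorem 3).
3. For general fees and fixed $\varepsilon>0$, an LP whose constraints do not depend on the fees needs $2^{\Omega(n/\log^2 n)}$ inequalities in the worst case to achieve a factor $2-\varepsilon$ (Theorem 4).

Thus the running time of [1] extends to joint design, but its method does not. No polynomial-size reduction to bipartite matching or network flow, with a graph built from $\bar A$ and weights linear in the fees, can improve on the factor $2$.

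The rest of the paper is organized as follows. Section II collects terminology and known results. Section III presents the algorithm and the lower bound, Section IV gives an example, and Section V concludes.

## II. Preliminaries and Terminology

The *state digraph* $\mathcal D(\bar A)=(\mathcal X,\mathcal E)$ has an edge $(x_i,x_j)$ whenever $\bar A_{ji}=1$. The *state bipartite graph* $\mathcal B(\bar A)$ has a left and a right copy of each state, and joins left $x_i$ to right $x_j$ for each such edge. For a matching $M$, the sets of right- and left-unmatched states are $\mathcal U_R(M)$ and $\mathcal U_L(M)$.

A strongly connected component (SCC) is *non-top linked* if no edge enters it, and *non-bottom linked* if no edge leaves it. It is *perfect* if its left and right copies can be perfectly matched to each other.

**Theorem 1** ([2]; see also [1, Theorem 1]). *A placement is feasible if and only if both of the following hold:*

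1. *$\mathcal S_u$ meets every non-top linked SCC and contains $\mathcal U_R(M)$ for some maximum matching $M$ of $\mathcal B(\bar A)$;*
2. *$\mathcal S_y$ meets every non-bottom linked SCC and contains $\mathcal U_L(M')$ for some maximum matching $M'$.* ⋄

Let $\mathcal X_R$ be the set of states that are right-unmatched in some maximum matching, and let $\Gamma_R$ be the set of left neighbors of their right copies. By the Dulmage–Mendelsohn decomposition [15], the sets $\mathcal U_R(M)$, with $M$ maximum, are exactly the subsets of $\mathcal X_R$ left uncovered by a matching of all of $\Gamma_R$ into $\mathcal X_R$. The sets $\mathcal X_L$ and $\Gamma_L$ are defined symmetrically. All four sets are found by alternating searches from one maximum matching.

We use the standard model of LP relaxations [9], [14]. Fix $\bar A$, one of the two problems, and a class $\mathcal C$ of fee vectors. An *LP relaxation* consists of:

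- a polyhedron $\mathcal P$, of any dimension;
- a point $z_\sigma\in\mathcal P$ for each placement $\sigma$ allowed by the problem;
- an affine function $\varphi_c$ for each $c\in\mathcal C$, such that $\varphi_c(z_\sigma)=c(\sigma)$ for all these placements.

Its *size* is the number of inequalities describing $\mathcal P$; equations are free. It has *ratio* $\gamma$ if $\inf_{\mathcal P}\varphi_c\ge \mathrm{OPT}(c)/\gamma$ for all $c\in\mathcal C$. The function $\varphi_c$ may depend on $c$ in any way. A simplex with one vertex per placement has ratio $1$ and size at most $4^n$.

Finally, we use three facts about mutual information, with natural logarithms [18].

- If $Z_0,\dots,Z_m$ are independent, then $\sum_i \mathrm I(\Theta;Z_i)\le \mathrm I(\Theta;Z_0,\dots,Z_m)$.
- If $\Theta$ takes at most $r+1$ values, its mutual information with any variable is at most $\ln(r+1)$.
- If $Z$ is uniform on at most $K$ values and $p_z$ is the law of $\Theta$ given $Z=z$, then Pinsker's inequality gives

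$$
\|p_z-p_{z'}\|_1\le 2\sqrt{2K\,\mathrm I(\Theta;Z)}\le 3\sqrt{K\,\mathrm I(\Theta;Z)} . \tag{1}
$$

## III. Main Results

We first relate LP relaxations to reductions and to nonnegative factorizations (Lemmas 1 and 2). We then show that each state can help with at most two of the four requirements in Theorem 1 (Lemmas 3 and 4). This leads to Algorithm 1 and to the small LPs. The lower bound comes last.

### A. Intermediate Results

**Lemma 1.** *Let $\mathcal C$ consist of all fee vectors, of those with $f=0$, or of those with $g=0$. Suppose that a polyhedron $\mathcal P_0$ with $r$ inequalities and an affine map $\psi$ satisfy*

$$\mathrm{OPT}(c)/\gamma\le\min_{z\in\mathcal P_0}c^T\psi(z)\le \mathrm{OPT}(c)\qquad\text{for all }c\in\mathcal C .$$

*Then there is an LP relaxation of ratio $\gamma$ and size at most $r+4n$.* ⋄

*Proof.* Discard the coordinates that vanish on $\mathcal C$, and write $c(\sigma)=c^T\chi(\sigma)$, where $\chi(\sigma)$ is a $0/1$ vector. Take $\mathcal P=\{(z,\chi):z\in\mathcal P_0,\ \chi\ge\psi(z)\}$ and $\varphi_c=c^T\chi$.

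It remains to check that each $\chi(\sigma)$ lies in the projection of $\mathcal P$. Otherwise a separating vector $c$, necessarily nonnegative, would give $c(\sigma)<\min_{\mathcal P_0}c^T\psi\le\mathrm{OPT}(c)$, which is impossible. ∎

**Remark 1.** Bipartite matching and flow polytopes have $\mathcal O(1)$ inequalities per vertex and edge. Hence Lemma 1 covers every exact or approximate reduction to these problems whose graph is built from $\bar A$ and whose weights are linear in $c$. The reductions in [1] take this form after two changes. One requires all slack variables to be matched, instead of putting a large weight on the state edges. One also replaces an edge whose weight is a minimum of several sums by parallel edges. ⋄

The next lemma is Yannakakis's factorization argument [9].

**Lemma 2.** *If an LP relaxation has size $r$ and $\inf_{\mathcal P}\varphi_c\ge\rho$ for all $c$ in some set, then on that set*

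$$c(\sigma)-\rho=\sum_{\tau=0}^r\alpha_\tau(c)\beta_\tau(\sigma)$$

*for some nonnegative functions $\alpha_\tau,\beta_\tau$.* ⋄

*Proof.* By LP duality, $\varphi_c-\rho$ agrees on $\mathcal P$ with a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Evaluate this identity at $z_\sigma$. ∎

Let $\mathcal X_T$ be the union of the perfect non-top linked SCCs, and $\mathcal X_B$ the union of the perfect non-bottom linked SCCs. A state has *role* $R$, $T$, $L$ or $B$ if it belongs to the corresponding set. Roles $R$ and $T$ call for an actuator, and roles $L$ and $B$ call for a sensor.

**Lemma 3.** *We have $\mathcal X_T\cap\mathcal X_L=\emptyset$ and $\mathcal X_B\cap\mathcal X_R=\emptyset$. In particular, every state has at most two roles.* ⋄

*Proof.* Let $\mathcal N$ be a perfect non-top linked SCC, and suppose that a maximum matching $M$ leaves a state of $\mathcal N$ left-unmatched. Delete from $M$ the edges with left endpoint in $\mathcal N$, of which there are at most $|\mathcal N|-1$. No edge enters $\mathcal N$, so all right copies of $\mathcal N$ are now unmatched. Adding a perfect matching of $\mathcal N$ gives a matching larger than $M$, a contradiction. The second claim follows by transposing $\bar A$. ∎

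Let $\mathcal G_0$ be the disjoint union of:

- the subgraph of $\mathcal B(\bar A)$ between $\Gamma_R$ and $\mathcal X_R$;
- the subgraph of $\mathcal B(\bar A)$ between $\mathcal X_L$ and $\Gamma_L$;
- one isolated $T$-vertex for each perfect non-top linked SCC;
- one isolated $B$-vertex for each perfect non-bottom linked SCC.

Each role of a state has a *port* in $\mathcal G_0$. For $R$ and $L$ it is the copy of the state, and for $T$ and $B$ it is the vertex of its SCC.

A *role assignment* consists of a matching of $\mathcal G_0$ and a set of chosen (state, role) pairs. It must cover every vertex of $\mathcal G_0$ exactly once, either by a matching edge or as the port of a chosen pair. It *induces* the placement that installs the devices called for by the chosen roles.

**Lemma 4.** *Every induced placement is feasible, and every feasible placement contains an induced one.* ⋄

*Proof.* By the Dulmage–Mendelsohn property, the possible sets of states with chosen role $R$ are exactly the sets $\mathcal U_R(M)$ with $M$ maximum. The chosen roles $T$ select one state in each perfect non-top linked SCC.

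A non-top linked SCC that is not perfect meets $\mathcal U_R(M)$ for every $M$, because its right copies are adjacent only to its own left copies. It therefore imposes no further condition. The same argument applies to $L$ and $B$, and Theorem 1 gives both claims. ∎

### B. Solution to $\mathcal Q_1$ and $\mathcal Q_2$

Since the fees are nonnegative, it suffices to optimize over role assignments. By Lemma 3, the options of a single state fit on a triangle.

> **Algorithm 1.** Solution to $\mathcal Q_1$ and $\mathcal Q_2$.
>
> **Input:** $\bar A$ and $c$. **Output:** An optimal placement.
>
> 1. For $\mathcal Q_1$ only, add to every $a_i$ and $s_i$ a constant larger than the sum of all fees.
> 2. Build $\mathcal G_0$. For each state $x_i$, add a triangle on new vertices $h_i,l_i,r_i$, and add the edges $r_il_{i+1}$ for $i<n$. If the total number of vertices is odd, add one more vertex, adjacent only to $r_n$. All these edges have weight zero.
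> 3. For each role of $x_i$, join its port to $h_i$. The weight is the cost at $x_i$ of the device for that role alone.
> 4. If $x_i$ has two roles, join its two ports. The weight is the cost at $x_i$ of the device or devices for both roles.
> 5. Compute a minimum weight perfect matching. Choose the roles represented by its edges from Steps 3 and 4, and return the induced placement.

**Theorem 2.** *For every $\bar A$ and every $c\ge0$, Algorithm 1 solves $\mathcal Q_1$ and $\mathcal Q_2$ in $\mathcal O(n(|\mathcal E|+n\log n))$ operations, hence in $\mathcal O(n^3)$.* ⋄

*Proof.* A perfect matching uses at most one of the edges created for $x_i$ in Steps 3 and 4, since any two of them share a vertex. It therefore defines a role assignment whose induced placement costs exactly its weight.

Conversely, a role assignment gives a matching of that weight covering $\mathcal G_0$, which we extend at no cost. For $i=1,\dots,n-1$ in turn, add $r_il_{i+1}$ if an even number of vertices of triangle $i$ is covered so far. Then either zero or two vertices of this triangle remain uncovered, and in the latter case we match them together. Match the extra vertex, if present, to $r_n$. The total number of vertices is even, so the last triangle can be completed too.

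By Lemma 4, the algorithm solves $\mathcal Q_2$. After Step 1, an optimal placement first minimizes $|\mathcal S_u|+|\mathcal S_y|$. The conditions on the two sets are separate, so it minimizes both numbers and solves $\mathcal Q_1$.

The graph has $\mathcal O(n)$ vertices and $\mathcal O(n+|\mathcal E|)$ edges. Gabow's algorithm [16] finds a minimum weight perfect matching in a graph with $n'$ vertices and $m'$ edges in $\mathcal O(n'(m'+n'\log n'))$ operations. This dominates the other steps. ∎

Odd cycles are needed only when site fees and interference fees occur together.

**Theorem 3.** *For every $\bar A$, both problems have LP relaxations of size $\mathcal O(n+|\mathcal E|)$ with ratio $1$ on the fees with $g=0$, with ratio $1$ on the fees with $f=0$, and with ratio $2$ on all fees.* ⋄

*Proof.* Consider $\mathcal Q_2$ first. Introduce a nonnegative variable for each edge of $\mathcal G_0$, and a *role variable* for each (state, role) pair, covering its port. We will add further variables below, and we require every vertex of $\mathcal G_0$ to be covered exactly once.

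*Case $g=0$.* For each state with two roles, add a nonnegative role variable that covers both ports. Put $\mathcal X_R$, $\Gamma_L$ and the $B$-vertices on one side, and $\Gamma_R$, $\mathcal X_L$ and the $T$-vertices on the other. By Lemma 3, the two ports of any state lie on opposite sides.

*Case $f=0$.* Add the variable covering both ports only for states with roles $\{R,T\}$ or $\{L,B\}$. For each other state with two role variables $z,z'$, add a variable $t_i\ge0$ and the inequality $z+z'-t_i\le1$. Move $\mathcal X_L$, $\Gamma_L$ and the $B$-vertices to the sides opposite to those just used. The two ports involved in each new inequality now lie on the same side, and we place that inequality on the other side.

In both cases, each column of the constraint matrix has either one nonzero entry $\pm1$, or two entries $+1$ on opposite sides. The matrix is thus totally unimodular, and the polyhedron $\mathcal P_0$ is integral [17].

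Let $\psi_i^a$ and $\psi_i^s$ be the sums of the role variables of $x_i$ that call for an actuator and for a sensor, respectively. In the first case, let $\psi^f_i$ be the sum of all role variables of $x_i$. In the second, let $\psi_i^g=t_i$, or $0$ if there is no such variable. At an integer point, $c^T\psi$ is at least the cost of the induced placement. Every role assignment has an integer point at which equality holds. Hence $\min_{\mathcal P_0}c^T\psi=\mathrm{OPT}(c)$.

For general fees, apply the second program to $c'=(a+f/2,\ s+f/2,\ 0,\ g)$. This vector is linear in $c$, and $c(\sigma)/2\le c'(\sigma)\le c(\sigma)$ for all $\sigma$. Lemma 1 now gives all three claims.

For $\mathcal Q_1$, restrict $\mathcal P_0$ to the face that minimizes $\sum_i(\psi^a_i+\psi^s_i)$. This face is integral, and its integer points induce exactly the sparsest placements. The same argument applies. ∎

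### C. Lower Bound for $\mathcal Q_1$ and $\mathcal Q_2$

We now construct the hard networks. Fix $\ell\ge2$ and $N=2^\ell$. The *butterfly* has vertices $(t,w)$, with level $t\in\{0,\dots,\ell\}$ and $w\in\{0,1\}^\ell$. It has an arc from $(t-1,w)$ to $(t,w')$ whenever $w$ and $w'$ agree outside coordinate $t$.

Vertices of level $0$ are *entries*, those of level $\ell$ are *exits*, and the others are *inner*. For an entry $u$ and an exit $v$, let $P(u,v)$ be the path from $u$ to $v$. Its word at level $t$ consists of the first $t$ bits of $v$ and the last $\ell-t$ bits of $u$. If $u,v,u',v'$ are independent and uniform, a union bound over the levels gives

$$
\Pr[P(u,v)\cap P(u',v')\ne\emptyset]\le(\ell+1)/N. \tag{2}
$$

The state digraph $\mathcal D_\ell$ has the following states:

- one *hub* for each entry, and two hubs for every other butterfly vertex;
- two *links*, $x_{bb'}$ and $x_{b'b}$, for each arc from $b$ to $b'$;
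- one link $x_{bb}$, called a *loop*, for each entry or exit $b$.

Each link $x_{bb'}$ has an edge from every hub of $b$ and an edge to every hub of $b'$. There are no other edges. The digraph has $n=3N(2\ell+1)$ states, and its in- and out-degrees are at most four. It is strongly connected, because the butterfly is connected as an undirected graph.

We say that an actuator on $x_{bb'}$ *serves* $b$, and that a sensor on $x_{bb'}$ serves $b'$. Put $\nu(b)=1$ if $b$ is an exit, and $\nu(b)=2$ otherwise.

**Lemma 5.** *A placement on $\mathcal D_\ell$ is feasible if and only if every butterfly vertex $b$ is served by at least $\nu(b)$ actuators and at least $\nu(b)$ sensors. If equality always holds and no hub is equipped, the placement is sparsest.* ⋄

*Proof.* The state bipartite graph is a disjoint union of complete bipartite graphs, two for each $b$. One joins the left copies of the hubs of $b$ to the right copies of the links $x_{b\,\cdot}$. The other joins the left copies of the links $x_{\cdot\,b}$ to the right copies of the hubs of $b$. In each, the links outnumber the hubs by $\nu(b)$, and a maximum matching can leave any $\nu(b)$ links unmatched. There is a single SCC, so Theorem 1 gives the claim. ∎

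On either link of an arc from $b$ to $b'$, the *tail device* is the device that would serve $b$, and the *head device* is the one that would serve $b'$. The tail device is an actuator on one of the two links and a sensor on the other.

A set $W$ of butterfly vertices is *deficient* if it contains $e$ exits and $2e-1$ entries, for some $e\ge1$. It defines fees $c_W$ as follows, all unlisted fees being zero:

- interference fee $1$ on every link other than the exit loops;
- site fee $1$ on the loop of every exit in $W$;
- fee $1$ for the head device on both links of every arc that enters $W$ from outside.

A *routing* $\Sigma$ is a set of triples $(u,v,\theta)$, where $u$ is an entry, $v$ is an exit and $\theta\in\{\text{actuator},\text{sensor}\}$. We require that the entries be distinct, that the paths $P(u,v)$ with the same $\theta$ be vertex-disjoint, and that each exit occur with both values of $\theta$ or with neither.

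**Lemma 6.** *Let $W$ be deficient.*

1. *Every feasible placement has cost at least $1$ under $c_W$.*
2. *Each routing $\Sigma$ determines a sparsest placement $\sigma_\Sigma$, independent of $W$. If every path of $\Sigma$ lies entirely inside or entirely outside $W$, then $c_W(\sigma_\Sigma)$ is the number of exits in $W$ that do not occur in $\Sigma$.* ⋄

*Proof.* (1) Costs are integers, so suppose that a feasible placement has cost zero. Let $W$ contain $e$ exits and $e'$ other vertices. By Lemma 5, at least $4e'+2e$ devices serve $W$.

The arcs with tail in $W$ have $4e'$ links, and the entries in $W$ have $2e-1$ loops. Each of these holds at most one device, because of the interference fees. Any other device serving $W$ would incur a fee. Hence at most $4e'+2e-1$ devices serve $W$, a contradiction.

(2) Start with the tail device on both links of every arc, both devices on every exit loop, and nothing else. Each $b$ is then served by exactly $\nu(b)$ devices of each kind.

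For $(u,v,\theta)\in\Sigma$, let $b_0,\dots,b_\ell$ be its path. Let $\theta_0,\dots,\theta_\ell$ alternate between the two kinds of device, with $\theta_\ell=\theta$. Make the following changes:

- install a device of kind $\theta_0$ on the loop of $u$;
- on the arc from $b_{t-1}$ to $b_t$, for each $t$, take the link whose head device has kind $\theta_t$, and replace its tail device by its head device;
- remove the device of kind $\theta$ from the loop of $v$.

Each $b_t$ gains one device of kind $\theta_t$ and loses one. Different triples change different links, except that the two triples with the same exit together empty its loop. By Lemma 5, the resulting placement $\sigma_\Sigma$ is sparsest.

Only exit loops hold two devices, so no interference fee is paid. If no path enters $W$ from outside, no head device incurs a fee. What remains is the site fee of each exit in $W$ whose loop was not emptied. ∎

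The following lemma is the main step.

**Lemma 7.** *Let $q$ be a power of two, let $k=2q^2+q+1$, and suppose that $m+1:=\lfloor N/(8k^4(\ell+1))\rfloor\ge1$. Let $0\le\rho\le1$, and suppose that nonnegative functions $\alpha_\tau,\beta_\tau$ satisfy*

$$
c_W(\sigma_\Sigma)-\rho=\sum_{\tau=0}^r\alpha_\tau(W)\beta_\tau(\Sigma)
$$

*for all deficient sets $W$ and all routings $\Sigma$. Then*

$$
\rho\le\frac12+\frac3{2q}+C_q\sqrt{\frac{\ln(r+1)}{m+1}},
$$

*where $C_q$ depends only on $q$.* ⋄

*Proof.* **Step 1: cores and blocks.** A *bundle* is an indexed family of exits $(v_i)$ together with an indexed family of entries $(u_j)$. Its *region* is the union of all the paths $P(u_j,v_i)$. It is *regular* if $P(u_j,v_i)$ and $P(u_{j'},v_{i'})$ are disjoint whenever $i\ne i'$ and $j\neq j'$. All our bundles have at least two entries and two exits, so regularity makes the entries distinct and the exits distinct.

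A *core* is a bundle with $q+1$ exits and $2q+1$ entries. A *block* is a bundle with $d=2q^2$ exits and $2d$ entries. Let $\Pi$ be the set of bijections

$$\{1,\dots,d\}\times\{\text{actuator},\text{sensor}\}\to\{1,\dots,2d\},$$

and put $K=|\Pi|+1$.

Take a core and blocks numbered $0,\dots,m$. Call a block *usable* if both it and the core are regular, and its region misses the regions of the core and of all other blocks. Assume that the core is regular, and give each usable block $i$ two values $X_i\in\{0,1\}$ and $Y_i\in\Pi\cup\{\bot\}$. These values define a set $W$ and a routing $\Sigma$.

- The set $W$ contains the entries and exits of the core and of the usable blocks with $X_i=1$. It also contains every inner vertex that lies outside the regions of the usable blocks with $X_i=0$.
- For each usable block with $Y_i=\pi\in\Pi$, the routing $\Sigma$ contains the $2d$ triples $(u_{\pi(j,\theta)},v_j,\theta)$ formed from the entries and exits of that block.

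The set $W$ is deficient and depends only on the values $X_i$. The routing depends only on the values $Y_i$. Moreover, $W$ contains the regions of the core and of the blocks with $X_i=1$, and misses those of the blocks with $X_i=0$. By Lemma 6,

$$
c_W(\sigma_\Sigma)=q+1+d\,\bigl|\{i: X_i=1,\ Y_i=\bot\}\bigr|. \tag{3}
$$

**Step 2: little information about one block.** Draw all entries and exits of the core and the blocks independently and uniformly. For each block, independently draw a uniform *mode* $\mu_i\in\Pi\cup\{\bot\}$. Given these data, draw the pairs $(X_i,Y_i)$ of the usable blocks independently, as follows:

- if $\mu_i\in\Pi$, then $Y_i=\mu_i$ and $X_i$ is uniform in $\{0,1\}$;
- if $\mu_i=\bot$, then $X_i=0$ and $Y_i$ is uniform in $\Pi\cup\{\bot\}$.

Given the bundles and modes, $W$ and $\Sigma$ are independent. The pair $(1,\bot)$ never occurs, so the cost (3) is always $q+1$. We may therefore draw $\Theta\in\{0,\dots,r\}$ with

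$$
\Pr[\Theta=\tau\mid W,\Sigma]=\frac{\alpha_\tau(W)\beta_\tau(\Sigma)}{q+1-\rho}.
$$

For fixed bundles and modes, let $\iota_i=\mathrm I(\Theta;X_i,Y_i)$ if block $i$ is usable, and $\iota_i=0$ otherwise. Independence gives $\sum_i\iota_i\le\ln(r+1)$. The experiment is symmetric in the blocks, and so

$$
\mathbb E\,\iota_0\le\frac{\ln(r+1)}{m+1}. \tag{4}
$$

**Step 3: many views of one experiment.** Projective planes of orders $q$ and $2q$ exist, since both are powers of two. Put $H=q^2+q+1$.

Let $\mathcal I$ consist of the points of the first plane and $q^2$ extra elements, and let $\mathcal I_1,\dots,\mathcal I_H$ be its lines. Let $\mathcal J$ be the point set of the second plane, and let $\mathcal J_1,\dots,\mathcal J_H$ be any $H$ distinct lines of it. Then

$$
|\mathcal I|=k,\qquad|\mathcal J|=2k-1,\qquad|\mathcal I_h|=q+1,\qquad|\mathcal J_h|=2q+1,
$$

and $|\mathcal I_h\cap\mathcal I_{h'}|=|\mathcal J_h\cap\mathcal J_{h'}|=1$ for $h\ne h'$.

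Draw a uniform bundle indexed by $\mathcal I$ and $\mathcal J$, called the *frame*. Independently draw blocks $1,\dots,m$ and their modes. Denote all these data by $\omega$.

In *view $h$*, the part of the frame indexed by $\mathcal I_h$ and $\mathcal J_h$ is the core. The rest of the frame, in a fixed order, is block $0$. After adding an independent mode $\mu_0$, each view is exactly the experiment of Step 2. Let $\iota^h(\omega)$ be the value of $\iota_0$ in view $h$, averaged over $\mu_0$.

Call $\omega$ *good* if the frame is regular and its region misses the regions of blocks $1,\dots,m$. Each bundle has fewer than $2k^2$ paths. By (2), the probability that $\omega$ is not good is at most $4k^4(m+1)(\ell+1)/N\le1/2$. Since the $\iota^h$ are nonnegative, (4) implies that some good $\omega$ satisfies

$$
\sum_{h=1}^H\iota^h(\omega)\le\delta:=\frac{2H\ln(r+1)}{m+1}.
$$

Fix this $\omega$. Block $0$ is usable in every view, and the same blocks among $1,\dots,m$ are usable in all views. If $X_0=1$, then $W$ does not depend on the view: it contains all entries and exits of the frame, and block $0$ removes no inner vertex. If $Y_0=\bot$, then $\Sigma$ does not depend on the view either.

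**Step 4: three estimates.** In view $h$, average over the values $X_i,Y_i$ with $i\ge1$, and define

$$
\begin{aligned}
\alpha^h_\tau&=\mathbb E\,\alpha_\tau(W)\ \text{ with }X_0=0, &\qquad \alpha^*_\tau&=\mathbb E\,\alpha_\tau(W)\ \text{ with }X_0=1,\\
\beta^{h,\pi}_\tau&=\mathbb E\,\beta_\tau(\Sigma)\ \text{ with }Y_0=\pi, & \beta^*_\tau&=\mathbb E\,\beta_\tau(\Sigma)\ \text{ with }Y_0=\bot .
\end{aligned}
$$

The starred quantities do not depend on $h$. Put $\beta^h_\tau=\min_{\pi\in\Pi}\beta^{h,\pi}_\tau$. The vectors $(X_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$ are independent, so the factorization remains valid for these averages. From (3) and $k=q+1+d$, we obtain the first estimate:

$$
\sum_\tau\alpha^*_\tau\beta^*_\tau=k-\rho,\qquad
\sum_\tau\alpha^h_\tau\beta^h_\tau\le q+1-\rho. \tag{5}
$$

Next, let $h\ne h'$. In view $h'$, block $0$ contains the $q$ exits indexed by $\mathcal I_h\setminus\mathcal I_{h'}$ and the $2q$ entries indexed by $\mathcal J_h\setminus\mathcal J_{h'}$. Choose $\pi$ so that it routes exactly these entries to these exits. Pair the routing of view $h'$ with $Y_0=\pi$ against the set $W$ of view $h$ with $X_0=0$.

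Each routed path of the frame lies in the region of the core of view $h$, or in the region of block $0$ of view $h$. It therefore lies entirely inside or entirely outside $W$. The other blocks behave as in Step 1. The only exit in $W$ that is not reached is the one indexed by $\mathcal I_h\cap\mathcal I_{h'}$. By Lemma 6 the cost is $1$, which gives the second estimate:

$$
\sum_\tau\alpha^h_\tau\beta^{h'}_\tau\le1-\rho\qquad(h\ne h'). \tag{6}
$$

Finally, in view $h$, the laws of $\Theta$ given $(X_0,Y_0)=(0,\bot)$, $(0,\pi)$ and $(1,\pi)$ are, respectively,

$$
\frac{\alpha^h_\tau\beta^*_\tau}{q+1-\rho},\qquad
\frac{\alpha^h_\tau\beta^{h,\pi}_\tau}{q+1-\rho},\qquad
\frac{\alpha^*_\tau\beta^{h,\pi}_\tau}{q+1-\rho}.
$$

For each of the $K$ values of $\mu_0$, we have $\iota_0\le K\delta$. By (1), any two laws that occur under the same mode are within $3K\sqrt\delta$ in $\ell_1$ distance. Mode $\bot$ compares $(0,\bot)$ with $(0,\pi)$, and mode $\pi$ compares $(0,\pi)$ with $(1,\pi)$.

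All $2K-1$ laws are thus within $6K\sqrt\delta$ of the first one. Their pointwise minimum has total mass at least $1-\eta$, where $\eta=12K^2\sqrt\delta$. In particular,

$$
\sum_\tau\min\{\alpha^h_\tau\beta^*_\tau,\ \alpha^*_\tau\beta^h_\tau\}\ge(1-\eta)(q+1-\rho). \tag{7}
$$

**Step 5: combining the views.** Sum (7) over $h$, bound each minimum by the geometric mean, and apply the Cauchy–Schwarz inequality twice. Using (5) and (6),

$$
\begin{aligned}
H(1-\eta)(q+1-\rho)
&\le\sum_\tau\sqrt{\alpha^*_\tau\beta^*_\tau}\,\sum_h\sqrt{\alpha^h_\tau\beta^h_\tau}\\
&\le\Bigl(\sum_\tau\alpha^*_\tau\beta^*_\tau\Bigr)^{1/2}\Bigl(\sum_{h,h'}\sum_\tau\alpha^h_\tau\beta^{h'}_\tau\Bigr)^{1/2}\\
&\le(k-\rho)^{1/2}\bigl(H(q+1-\rho)+H^2(1-\rho)\bigr)^{1/2}.
\end{aligned}
$$

We claim that $\rho\le\frac12+\frac3{2q}+\eta$. This is immediate if $\eta\ge1/2$. Otherwise, square the last inequality and divide by $H^2(k-\rho)$. Since $q+1-\rho\ge q$, $k-\rho\le2q^2+2q$ and $(q+1-\rho)/H\le1/q$, we get

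$$
\frac12-\eta-\frac1{2q}\ \le\ \frac{(1-\eta)^2}{2(1+1/q)}\ \le\ \frac1q+1-\rho .
$$

This proves the claim, and hence the lemma with $C_q=12K^2\sqrt{2H}$. ∎

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is $\kappa_\varepsilon>0$ such that the following holds for all sufficiently large $\ell$. Every LP relaxation of $\mathcal Q_1$ or $\mathcal Q_2$ on $\mathcal D_\ell$ that has ratio $2-\varepsilon$ on the fees in $\{0,1\}^{4n}$ has size at least*

$$2^{\kappa_\varepsilon\, n/\log^2 n}.$$ ⋄

*Proof.* Let $r$ be the size, and put $\rho=1/(2-\varepsilon)$, so that $\frac12+\frac\varepsilon4\le\rho\le1$. By Lemma 6, $\inf_{\mathcal P}\varphi_{c_W}\ge\rho$ for every deficient $W$, and both problems allow every placement $\sigma_\Sigma$. Lemma 2 supplies the factorization required by Lemma 7.

Choose a power of two $q\ge12/\varepsilon$. Lemma 7 then gives

$$
\ln(r+1)\ge\Bigl(\frac{\varepsilon}{8C_q}\Bigr)^2\Bigl\lfloor\frac{N}{8k^4(\ell+1)}\Bigr\rfloor .
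$$

Since $n=3N(2\ell+1)$ and $N=2^\ell$, the right-hand side is $\Omega(n/\log^2 n)$ for fixed $\varepsilon$. ∎

**Remark 2.** For $\mathcal Q_2$ on $\mathcal D_\ell$, the graph built by Algorithm 1 has $\mathcal O(n)$ vertices and bounded degree, and its weights are linear in the fees. By Lemma 1 and Theorem 4, every polyhedron that projects onto its perfect matching polytope needs $2^{\Omega(n/\log^2 n)}$ inequalities. ⋄

## IV. Illustrative Example

Consider three states, with edges in both directions between $x_3$ and each of $x_1,x_2$. Here $\mathcal X_R=\mathcal X_L=\{x_1,x_2\}$, and the only SCC is not perfect. A placement is feasible exactly when $\{x_1,x_2\}$ holds an actuator and a sensor.

Let $f_1=g_2=1$, and let all other fees be zero. Every feasible placement equips $x_1$ or puts both devices on $x_2$. Hence the optimum is $1$, and Algorithm 1 returns a placement of that cost.

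The factor-two program of Theorem 3 replaces the site fee at $x_1$ by two device fees of $1/2$. It puts one device on each of $x_1,x_2$, and reports the value $1/2$. In this small network one further inequality closes the gap, namely

$$
[x_1\in\mathcal S_u\cup\mathcal S_y]+[x_2\in\mathcal S_u\cap\mathcal S_y]\ge1 .
$$

In $\mathcal D_\ell$, the exit loops play the part of $x_1$ and the entry loops play the part of $x_2$. Every deficient set $W$ gives an inequality $c_W(\sigma)\ge1$ of the same type. Lemmas 2 and 7 show that certifying all of them takes nearly exponential size, even if the right-hand side is lowered to any constant above $1/2$.

## V. Conclusions and Further Research

In this paper, we showed that minimum cost input/output design with dedicated devices remains solvable in cubic time when the two kinds of device interact through arbitrary nonnegative fees at each state. Bipartite flow formulations remain exact if only site fees or only interference fees are present. When both are present, the best worst-case ratio of a polynomial-size LP with fee-independent constraints is exactly $2$.

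Two questions remain open. The first is whether the factor $\log^2 n$ in the exponent can be removed. The second is whether a semidefinite program of polynomial size can achieve a ratio below $2$.
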